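# A Sample-Complexity Dichotomy for Two-Stage Stochastic Integer Programs with Monotone Lipschitz Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baveja et al. (2023) asked whether $O((\lambda/\epsilon^2)\ln(1/\delta))$ samples, a number independent of the problem size, suffice to solve a two-stage stochastic program with inflation factor $\lambda$ to within $1+\epsilon$ with confidence $1-\delta$. We determine when some algorithm achieves this for programs with $n$ bounded integer first-stage variables, linear first-stage costs, and nonincreasing Lipschitz recourse costs. Fix a class of rational cost functions that contains the linear ones and is closed under weighted sums and minimization over recourse variables. For $\lambda\ge2$ and small $\epsilon,\delta$, its sample complexity is either $\Theta((\lambda/\epsilon^2)\ln(1/\delta))$ or $\Theta((\lambda/\epsilon^2)(n+\ln(1/\delta)))$. The dividing line is exactly the one between polynomial-time solvable and NP-hard classes in deterministic minimization.

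We also find the best expected approximation ratio attainable from a size-independent number of samples, when the recourse cost is a sum of bounded-arity terms from a fixed family. It is the integrality gap of the basic linear program: $O(\lambda/\epsilon^2)$ samples come within $1+\epsilon$ of the gap, and every smaller ratio requires $\Omega(\ln n)$ samples. For stochastic vertex cover, the threshold is $\min\{2,\lambda\}$. All bounds count samples only and place no limit on computation.

**Keywords:** stochastic optimization • sample complexity • integrality gap • valued constraint satisfaction

## 1. Introduction

A planner in a two-stage stochastic program buys resources before demand is known and pays a premium for whatever must be added later. Often the planner can learn about demand only by drawing scenarios from a simulator or from past records. The standard guarantees for discrete problems require a number of scenarios proportional to $\ln|X|$, where $X$ is the set of first-stage decisions (Kleywegt et al. 2002, Charikar et al. 2005, Baveja et al. 2023). With $n$ resources, this is linear in $n$.

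Consider two-stage vertex cover. Vertices may be bought in advance. A random set of edges then appears and must be covered, at prices up to $\lambda$ times higher. A single scenario can carry information about every vertex, so it is not clear that a larger graph should need more scenarios. Baveja et al. (2023) close their paper with the conjecture that $O((\lambda/\epsilon^2)\ln(1/\delta))$ samples suffice, with no dependence on $X$.

We show that the answer depends on the structure of the second stage. Under the assumptions of Section 3, each closed class of recourse costs either admits an algorithm meeting the conjectured bound or forces every algorithm to pay the full $\ln|X|$. No intermediate growth occurs. Although we allow unlimited computation, the classes of the first kind are precisely those that are tractable in the classification of Thapper and Živný (2016). We then ask what ratio a size-independent sample can deliver. For bounded-arity costs, the answer is an integrality gap.

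### 1.1. Two-Stage Stochastic Program

Fix an integer $m\ge1$ and let $D=\{0,1,\dots,m\}$. There are $n$ items, with unit prices $v_i>0$. We study

$$
Z^*=\min_{x\in X}f(x),\qquad f(x)=c(x)+\mathsf E_{\omega\sim\pi}[q(x,\omega)],\qquad X=D^n,\qquad c(x)=\sum_i v_ix_i. \tag{1}
$$

Here $q(x,\omega)$ is the optimal second-stage cost in scenario $\omega$. A point $x$ is a *$\beta$-approximate minimizer* if $f(x)\le\beta Z^*$. An algorithm sees $N$ independent scenarios from $\pi$ and returns a point of $X$, possibly at random. *Sample-average approximation* (SAA) is the algorithm that solves (1) with $\pi$ replaced by the empirical distribution. Throughout, $0<\epsilon\le1$.

## 2. Related Work and an Example of Our Improvement

Shmoys and Swamy (2006) and Charikar et al. (2005) showed that bounded inflation gives polynomial sample bounds without any bound on the variance. Baveja et al. (2023) improved the dependence on $\lambda$ and $\epsilon$. Boosted sampling (Gupta et al. 2004) uses only about $\lambda$ samples. It gives constant ratios, such as eight for vertex cover, when prices inflate uniformly and suitable cost shares exist. For additive error, gradient methods apply to convex and submodular costs (Nemirovski et al. 2009, Hazan and Kale 2012). Cheng et al. (2026) give tight additive bounds for general Lipschitz objectives over integer points. These works do not classify recourse structures by their sample complexity.

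Our classification uses the theory of valued constraint satisfaction developed by Kolmogorov et al. (2015) and Thapper and Živný (2016). Our threshold theorem follows a line of work that turns integrality gaps into lower bounds, for polynomial-time algorithms under the unique games conjecture (Raghavendra 2008, Kumar et al. 2011) and for constant-time algorithms (Yoshida 2011). Those results limit the computation or the part of an instance that can be read. Here, each sample is an entire instance and is read in full.

As an example, the $(2+\epsilon)$-approximation for stochastic vertex cover (see Byrka and Srinivasan 2018) is applied to a sampled program. The bound of Baveja et al. (2023) calls for at least order $n\lambda^2/\epsilon^2$ scenarios in that program. We obtain expected ratio $2+\epsilon$ from $O(\lambda/\epsilon^2)$ scenarios. We also prove that, for $\lambda\ge2$, no fixed ratio below two is possible from $o(\ln n)$ scenarios.

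## 3. Main Results

We describe a scenario as a finite list of *terms*, so that

$$
q(x,\omega)=\sum_{j\in\omega}\phi_j(x_{S_j}). \tag{2}
$$

Each $S_j$ is a tuple of distinct items, and its length is the *arity* of the term. Any recourse function can be written as one term of arity $n$. We assume the following properties throughout.

**Property 1** (Nonnegativity). *Every term is nonnegative, and $\mathsf E[q(0,\omega)]<\infty$.*

**Property 2** (Free Disposal). *Every term is nonincreasing in each variable.*

**Property 3** (Bounded Inflation). *Let $\mathrm{Lip}_i(\phi_j)$ be the largest absolute change in $\phi_j$ caused by a unit change in $x_i$. There is a given $\lambda\ge1$ such that $\sum_{j\in\omega}\mathrm{Lip}_i(\phi_j)\le\lambda v_i$ for all $i$ and $\omega$.*

For a single term, Property 3 is the $(\lambda,v)$-Lipschitz condition of Charikar et al. (2005). Our properties are stronger than the three used by Baveja et al. (2023). They hold for the usual covering, facility-location, and network-design problems in which prices rise by a factor of at most $\lambda$.

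A *model* $\mathcal M$ consists of $n$, $v$, $\lambda$, and a set $\Omega$ of possible scenarios, taken countable to avoid measurability issues. The algorithm knows the model and must work for every $\pi$ on $\Omega$. The earlier bound is as follows.

**Theorem 1** (Baveja et al. 2023). *With $O(\ln(|X|/\delta)\cdot\max\{\lambda^2/\epsilon^2,\lambda/\epsilon^3\})$ samples, SAA returns a $(1+\epsilon)$-approximate minimizer with probability at least $1-\delta$.*

### 3.1. The Dichotomy

A *family* $\mathcal F$ is a set of functions $D^k\to\mathbb Q_{\ge0}$, possibly of different arities. In an *$\mathcal F$-model*, every term is a nonnegative real multiple of a member of $\mathcal F$.

We call $\mathcal F$ a *recourse class* if it contains $a\mapsto a$ and $a\mapsto m-a$ and is closed under forming

$$
\phi(x)=\min_{r\in D^l}\sum_j w_j\,\phi_j(\text{entries of }x\text{ and }r). \tag{3}
$$

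Here $l\ge0$, the sum is finite, $\phi_j\in\mathcal F$, $w_j\in\mathbb Q_{\ge0}$, and arguments may repeat. For example, fix any library of second-stage constraints and nonnegative rational costs that includes the two linear costs. The everywhere-finite value functions of the problems built from it form a recourse class.

A family *has midpoints* if there is a random commutative operation $g:D^2\to D$ such that, with $g$ applied coordinatewise,

$$
\mathsf E[\phi(g(x,x'))]\le\tfrac12\big(\phi(x)+\phi(x')\big)\qquad\text{for all }\phi\in\mathcal F\text{ and all }x,x'.
$$

Such a $g$ is known as a binary symmetric fractional polymorphism. Submodular functions have midpoints: take $\min$ or $\max$ with equal probability. For $m=2$, rounding $(a+a')/2$ toward or away from $1$ with equal probability gives the bisubmodular class. For $m=1$, no recourse class containing the uncovered-edge penalty $(1-a)(1-a')$ has midpoints.

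Let $N_{\mathcal F}(n,\lambda,\epsilon,\delta)$ be the least number of samples with which, in every $\mathcal F$-model with $n$ items and inflation factor $\lambda$, some algorithm returns a $(1+\epsilon)$-approximate minimizer with probability at least $1-\delta$.

**Theorem 2** (Dichotomy). *For every recourse class $\mathcal F$, there is an $\epsilon_0>0$ such that the following holds for all $n\ge1$, $\lambda\ge2$, $\epsilon\le\epsilon_0$, and $\delta\le1/8$:*

$$
N_{\mathcal F}(n,\lambda,\epsilon,\delta)=
\begin{cases}
\Theta\!\left(\dfrac{\lambda}{\epsilon^2}\ln\dfrac1\delta\right)&\text{if $\mathcal F$ has midpoints},\\[3mm]
\Theta\!\left(\dfrac{\lambda}{\epsilon^2}\Big(n+\ln\dfrac1\delta\Big)\right)&\text{otherwise}.
\end{cases}
$$

*The implied constants depend only on $\mathcal F$.*

Thapper and Živný (2016) proved that minimizing explicit sums of functions from a family is polynomial-time solvable if the family has midpoints and NP-hard otherwise. Theorem 2 shows that the same condition decides the sample complexity, with no complexity-theoretic assumption.

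### 3.2. The Approximation Threshold

For distributions $p_1,\dots,p_k$ on $D$, let $\bar\phi(p_1,\dots,p_k)$ be the minimum of $\mathsf E[\phi(A)]$ over random vectors $A$ with these marginals. For finitely supported $\pi$, the *basic linear program* is

$$
\mathrm{LP}=\min_{p_1,\dots,p_n}\ \sum_i v_i\,\mathrm{mean}(p_i)+\mathsf E_\omega\sum_{j\in\omega}\bar\phi_j(p_{S_j}). \tag{4}
$$

Let $\mathrm{gap}(\mathcal M)$ be the least $\beta\ge1$ such that $Z^*\le\beta\,\mathrm{LP}$ for every finitely supported $\pi$ on $\Omega$. Property 3 gives $f(0)\le\lambda\,\mathrm{LP}$, so the gap is at most $\lambda$. Let $\alpha(\mathcal F,\lambda)$ be the supremum of the gap over $\mathcal F$-models with inflation factor $\lambda$.

**Theorem 3** (Threshold).

(a) *In any model $\mathcal M$ whose terms have arity at most $k$, some algorithm uses $\lceil125\lambda\epsilon^{-2}\ln(6km^2)\rceil$ samples and returns $\hat x$ with $\mathsf E[f(\hat x)]\le(1+\epsilon)\,\mathrm{gap}(\mathcal M)\,Z^*$.*

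(b) *Let $\mathcal F$ be any family, and let $1\le\beta<\alpha(\mathcal F,\lambda)$. There is a $\kappa>0$ such that, for every large $n$, some $\mathcal F$-model with $n$ items and inflation factor $\lambda$ has the following property. For every algorithm using at most $\kappa\ln n$ samples, there is a $\pi$ on which it returns a $\beta$-approximate minimizer with probability at most $n^{-\kappa}$.*

*Hence, for every family of bounded arity and every $\lambda$, the infimum of the expected ratios attainable with a sample size independent of $n$ is exactly $\alpha(\mathcal F,\lambda)$.*

The method also covers stochastic $k$-hitting set, whose recourse function has unbounded arity. Here $m=1$, and a scenario consists of nonempty sets of at most $k$ items, together with second-stage prices in $[0,\lambda v_i]$. Each set must contain an item bought in one of the two stages. Vertex cover is the case $k=2$.

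**Corollary 1.** *For stochastic $k$-hitting set with $k\ge2$, expected ratio $(1+\epsilon)\min\{k,\lambda\}$ is attainable from $O(\lambda\epsilon^{-2}\ln k)$ samples. For fixed $k$ and $\lambda$, every fixed ratio below $\min\{k,\lambda\}$ requires $\Omega(\ln n)$ samples.*

### 3.3. Scope of the Results

The logarithm in Theorem 3(b) cannot be improved in general.

**Proposition 1.** *If $m=1$ and all terms have arity at most two, then SAA with $O(\lambda^2\epsilon^{-2}\ln(2n/\delta))$ samples returns a $(1+\epsilon)$-approximate minimizer with probability at least $1-\delta$.*

This applies to the uncovered-edge penalty, whose gap for $\lambda=2$ is already $4/3$ on a triangle. Thus, the minimization over recourse variables in (3) is essential to the dichotomy.

Our size-independent upper bounds use a new algorithm rather than plain SAA, and we make no claim about its running time. Our lower bounds apply to all algorithms, including SAA. Problems tied to one fixed network need not form a recourse class, so Theorem 2 does not classify them. Theorem 3(a) still applies to them with $k=n$.

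## 4. Preliminaries and Main Techniques

We use three published results.

**Theorem 4** (Kolmogorov et al. 2015, theorem 5 of the arXiv version). *Let $\Gamma$ be a finite family with midpoints. Consider a nonnegative rational combination of members of $\Gamma$, applied to tuples of variables in which repetitions are allowed. Its minimum is unchanged if each variable is replaced by a distribution on the domain and each $\phi$ by $\bar\phi$.*

Call a random map $g$ from the domain to itself *improving* for a family if $\mathsf E[\phi(g(x))]\le\phi(x)$ for all members $\phi$ and all $x$.

**Theorem 5** (Thapper and Živný 2016, theorem 5 of the arXiv version). *Let $\Gamma$ be a finite family on a finite domain. Suppose that every improving map is injective with probability one and that $\Gamma$ does not have midpoints. Then, by fixing arguments to constants and applying (3), one can obtain a binary function whose set of minimizers is $\{(a_0,a_1),(a_1,a_0)\}$ for some $a_0\ne a_1$.*

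**Theorem 6** (Assignment Testers; Dinur 2007). *There is a constant $K_0\ge2$ such that any satisfiable Boolean circuit with $n'$ inputs can be converted, in polynomial time, into a list of constraints with these properties. Each constraint involves at most $K_0$ bits among the inputs and some auxiliary bits. Every accepted input extends to an assignment satisfying all constraints. If an assignment violates a fraction $\theta$ of the constraints, its input part is within Hamming distance $K_0\theta n'$ of an accepted input.*

We take $K_0$ to be an integer. The next two lemmas use standard arguments and are proved in the appendix.

**Lemma 1.** *Let $Y\subseteq X$ and $N\ge20\lambda\epsilon^{-2}\ln(|Y|/\delta)$. With probability at least $1-\delta$, every minimizer $x$ of the sample average over $Y$ satisfies $f(x)\le(1+\epsilon)\min_Yf$.*

**Lemma 2.** *For every recourse class, $\lambda\ge2$, and $\epsilon\le1/6$, we have $N_{\mathcal F}\ge\lambda\ln(1/(4\delta))/(144\epsilon^2)$.*

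Our algorithm works with *reservations* $y_{ia}\ge0$, for items $i$ and levels $a=1,\dots,m$, priced at $c_{ia}=av_i$. Define

$$
\tilde q(y,\omega)=\min\big\{\mathsf E[q(A,\omega)]:\ A\text{ random in }X,\ \Pr[A_i=a]\le y_{ia}\text{ for all }i\text{ and }a\ge1\big\}. \tag{5}
$$

Given $\sigma>0$, call item $i$ *light* if $y_{ia}\le\sigma$ for all $a$, and *heavy* otherwise. Let $c^\sigma(y)=\sum_{i\text{ heavy}}\sum_ac_{ia}y_{ia}$.

For $K\ge1$, a model has a *$(\beta,K)$-rounding* if, for every $y$ and every $0<\sigma<1/K$, there is a random $x\in X$ such that

$$
(1-K\sigma)\,\mathsf E[c(x)+q(x,\omega)]\le\beta\,\big[c^\sigma(y)+\tilde q(y,\omega)\big]\qquad\text{for all }\omega\in\Omega. \tag{6}
$$

The law of $x$ does not depend on $\omega$ or $\pi$, so rounding uses no samples. Note that the right side charges nothing for light items. Our results follow from four claims, proved in Section 6.

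**Claim 1.** In a model with a $(\beta,K)$-rounding, $\lceil125\lambda\epsilon^{-2}\ln(3(K+m^2))\rceil$ samples suffice to find $\hat x$ with $\mathsf E[f(\hat x)]\le(1+\epsilon)\beta Z^*$.

**Claim 2.** (i) A model $\mathcal M$ with terms of arity at most $k$ has a $(\mathrm{gap}(\mathcal M),km)$-rounding. (ii) If $\mathcal F$ is a recourse class with midpoints, every $\mathcal F$-model has a $(1,m^2)$-rounding.

**Claim 3.** If $\mathcal F$ is a recourse class without midpoints, then $N_{\mathcal F}(n,\lambda,\epsilon,1/8)=\Omega(\lambda n/\epsilon^2)$ for $\lambda\ge2$, small $\epsilon$, and large $n$. The constant and the two thresholds depend only on $\mathcal F$.

**Claim 4.** Suppose that a finitely supported program has $Z^*>\beta\,\mathrm{LP}$, where $\beta\ge1$. Then the conclusion of Theorem 3(b) holds for models with the same $\lambda$ whose terms are rescaled copies of its terms.

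**Remark 1** (On Claims 1 and 2). The algorithm is a multiplicative update in the online primal-dual style (Buchbinder and Naor 2009). Such methods usually lose a factor $\ln n$, because the initial weights must be small enough to be affordable. We start with every reservation equal to one and use (6) to avoid paying for what remains of that initial weight. Deriving a rounding from an integrality gap by duality is an idea of Carr and Vempala (2002); see also Feige et al. (2016).

**Remark 2** (On Claims 3 and 4). Claim 3 hides a codeword behind noisy parity checks and lets the recourse variables carry a proof that a check is passed. Feldman (2016) used codes in a different way to defeat empirical minimization of convex losses. Claim 4 replaces each item by many copies, so that the fractional optimum becomes a hidden integral solution. The copies are coordinated by minimum hashing (Broder 1997).

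## 5. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Suppose that $\mathcal F$ has midpoints. By Claims 1 and 2(ii), $O(\lambda\epsilon^{-2}\ln(m+1))$ samples give $\hat x$ with $\mathsf E[f(\hat x)-Z^*]\le\epsilon Z^*/6$. Because $f(\hat x)\ge Z^*$, Markov's inequality gives $f(\hat x)\le(1+\epsilon/3)Z^*$ with probability at least $1/2$.

Make $\lceil\log_2(2/\delta)\rceil$ independent runs. Choose among their outputs using fresh samples and Lemma 1, with parameters $\epsilon/3$ and $\delta/2$. With probability at least $1-\delta$, the ratio is at most $(1+\epsilon/3)^2\le1+\epsilon$. The total sample size is $O(\lambda\epsilon^{-2}\ln(m+1)\ln(1/\delta))$. Lemma 2 gives the matching lower bound.

Suppose that $\mathcal F$ does not have midpoints. Lemma 1 with $Y=X$ gives the upper bound. Claim 3 and Lemma 2 together give the lower bound, and Lemma 2 alone covers bounded $n$. □

**Proof of Theorem 3.** Part (a) follows from Claims 1 and 2(i), because $3(km+m^2)\le6km^2$. For part (b), the definition of $\alpha(\mathcal F,\lambda)$ supplies a finitely supported program with $Z^*>\beta\,\mathrm{LP}$, and Claim 4 applies. □

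## 6. Proofs of Claims 1–4

### 6.1. Auxiliary Lemmas

**Lemma 3.** *Let $\mathcal G$ be a nonempty finite set and $\mathcal U$ a set of real functions on $\mathcal G$. Either some distribution on $\mathcal G$ gives every member of $\mathcal U$ a nonpositive mean, or some finite rational convex combination of members of $\mathcal U$ is positive everywhere.*

**Proof of Lemma 3.** If no such distribution exists, then by compactness none exists for some finite subset of $\mathcal U$. The minimax theorem gives a positive convex combination. A small perturbation makes its coefficients rational. □

**Lemma 4.** *Let $(\pi_s)_{s\in\mathcal S}$ and $\pi^\circ$ be scenario distributions. Suppose that each output is correct for at most $L<|\mathcal S|$ indices $s$. Let $P$ be the success probability of an $N$-sample algorithm when $s$ is uniform.*

1. *If $\pi_s\le\Lambda\pi^\circ$ for all $s$, then $P\le\Lambda^NL/|\mathcal S|$.*
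2. *In general, $P\ln(|\mathcal S|/L)\le N\max_s\mathrm{KL}(\pi_s\|\pi^\circ)+\ln2$.*

**Proof of Lemma 4.** If the samples came from $\pi^\circ$, independently of $s$, the success probability would be some $P^\circ\le L/|\mathcal S|$. This gives the first bound. By data processing, $N\max_s\mathrm{KL}(\pi_s\|\pi^\circ)$ is at least the divergence between Bernoulli laws with means $P$ and $P^\circ$. That divergence is at least $P\ln(1/P^\circ)-\ln2$. □

**Lemma 5.** *For every $y$ and $\omega$, there are numbers $b$ and $h_{ia}$, with $h_{i0}=0$, such that:*

1. *$b-\sum_ih_{i,x_i}\le q(x,\omega)$ for all $x\in X$;*
2. *$b-\langle h,y\rangle=\tilde q(y,\omega)$;*
3. *$0\le h_{ia}\le\lambda c_{ia}$, and $h_{ia}=0$ whenever $y_{ia}>1$.*

**Proof of Lemma 5.** The dual of (5) maximizes $b-\langle h,y\rangle$ subject to the first condition and $h\ge0$. Take an optimal solution. By complementary slackness, $h_{ia}=0$ when $y_{ia}>1$.

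Let $h'_{ia}=\min\{h_{ia},\lambda c_{ia}\}$. Given $x$, obtain $x'$ by setting to zero each nonzero coordinate with $h_{i,x_i}>\lambda c_{i,x_i}$. By Property 3,

$$
b\le q(x',\omega)+\sum_ih_{i,x'_i}\le q(x,\omega)+\sum_ih'_{i,x_i}.
$$

Thus $(b,h')$ is feasible. Its objective value is no smaller, so it is optimal. □

The last lemma extracts Boolean logic from a class without midpoints. Its first step is the usual reduction to a core (see Thapper and Živný 2016).

**Lemma 6.** *Let $\mathcal F$ be a recourse class without midpoints. There are a set $D'\subseteq D$ and elements $a_0<a_1$ of $D'$ such that:*

1. *some random map $g:D\to D'$ is improving for $\mathcal F$ and fixes $D'$ pointwise;*
2. *when $x$ has entries in $D'$, the minimum in (3) is attained by an $r$ with entries in $D'$;*
3. *every nonempty $T\subseteq\{a_0,a_1\}^l$ is the set of minimizers over $(D')^l$ of some $\phi_T\in\mathcal F$.*

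**Proof of Lemma 6.** Choose $D'$ minimal such that every member of $\mathcal F$ has a global minimizer with entries in $D'$. The linear functions force $0,m\in D'$.

Apply Lemma 3 to the maps $g:D\to D'$ and the functions $g\mapsto\phi(g(x))-\phi(x)$. A positive combination would give a member of $\mathcal F$, in variables $(z_a)_{a\in D}$, whose value at the identity assignment $z_a=a$ is below its value at every $D'$-valued point. This contradicts the choice of $D'$. Hence an improving $g:D\to D'$ exists.

Let $\mathcal F'$ consist of the restrictions of members of $\mathcal F$ to $D'$, and let $g'$ be improving for $\mathcal F'$. Every map in the support of $g'$ sends $D'$-valued minimizers to minimizers. By minimality of $D'$, it is a permutation. Also, $\mathsf E[g'(a)]\le a$ for all $a\in D'$. Induction from the smallest element now shows that $g'$ is the identity. Applying this to the restriction of $g$ proves statement 1. Applying $g$ to an optimal pair $(x,r)$ proves statement 2. In particular, $\mathcal F'$ is closed under (3) over $D'$.

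Apply Lemma 3 in the same way to the nonidentity maps $D'\to D'$. No distribution on them is improving, so we obtain $\Psi\in\mathcal F'$, in variables $(z_a)_{a\in D'}$, whose unique minimizer is the identity assignment.

The family $\mathcal F'$ has no midpoints, since composing a midpoint operation with $g$ would give one for $\mathcal F$. By compactness, some finite $\Gamma\subseteq\mathcal F'$ has none. Add $\Psi$ to $\Gamma$, so that its only improving map is the identity. Apply Theorem 5, and replace each constant $a$ by the variable $z_a$. This gives $\Phi\in\mathcal F'$ such that $\Phi(\cdot,\cdot,\mathrm{id})$ has minimizer set $\{(a_0,a_1),(a_1,a_0)\}$. For a large integer $L$, the function

$$
H(u,u')=\min_z\,[\Phi(u,u',z)+L\Psi(z)]
$$

belongs to $\mathcal F'$ and has the same minimizers.

Call a relation *definable* if it is the minimizer set of a member of $\mathcal F'$. Projections and nonempty conjunctions of definable relations are definable, by minimizing and adding. The minimizers of any member of $\mathcal F'$ over a definable relation also form a definable relation, by adding a large multiple of the defining function. Identify $a_0,a_1$ with the bits $0,1$. Using $H$ and the linear functions, we can define $\{a_0,a_1\}$, both constants, and negation.

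Choose a nonnegative rational multiple $\ell$ of one of the two linear functions so that $H'(u,u')=H(u,u')+\ell(u)+\ell(u')$ has $H'(a_0,a_0)=H'(a_1,a_1)$. This common value exceeds $H'(a_0,a_1)=H'(a_1,a_0)$. Minimizing $H'(u_1,u_2)+H'(u_2,u_3)+H'(u_3,u_1)$ over bits therefore defines the not-all-equal relation NAE. Finally,

$$
u_1\vee u_2\vee u_3\iff\exists w:\ \mathrm{NAE}(u_1,u_2,w)\wedge\mathrm{NAE}(\neg w,u_3,0),
$$

and every Boolean relation is a projection of a 3-CNF formula. This proves statement 3. □

### 6.2. Proof of Claim 1

Let $N$ be as in the claim, and set

$$
\gamma=\epsilon/5,\qquad\eta=\gamma/\lambda,\qquad\sigma_t=(1+\eta)^{-t/2},\qquad\rho_t=\max\{0,\,1-(K+m^2)\sigma_t\}.
$$

Start with $y^0_{ia}=1$. For $t=0,\dots,N-1$, draw $\omega_t$, take $(b_t,h^t)$ from Lemma 5 for $(y^t,\omega_t)$, and update

$$
y^{t+1}_{ia}=y^t_{ia}\cdot\frac{1+\eta h^t_{ia}/c_{ia}}{1+\eta}. \tag{7}
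$$

Then pick $t\in\{0,\dots,N-1\}$ with probability proportional to $\rho_t$. Output the rounding $x^t$ of $y^t$ with parameter $\sigma_t$. Unless otherwise indicated, sums over $t$ below run from $0$ to $N-1$.

*Bounding the multipliers.* A coordinate above one cannot increase, and any coordinate grows by a factor of at most $1+\gamma$ in one step. Hence $y^N_{ia}\le1+\gamma$. Taking logarithms in (7) gives $\sum_t\ln(1+\eta h^t_{ia}/c_{ia})\le\eta N+\gamma$. Because $\ln(1+u)\ge u/(1+\gamma)$ on $[0,\gamma]$,

$$
\sum_th^t_{ia}\le(1+\gamma)(N+\lambda)\,c_{ia}. \tag{8}
$$

*Bounding the fractional cost.* Every coordinate of $y^t$ is at least $\sigma_t^2$. Let $C_t=\sum_{i,a}c_{ia}(y^t_{ia}-\sigma_t^2)\ge0$. Then $C_0=0$, and (7) gives

$$
(1+\eta)C_{t+1}=C_t+\eta\langle h^t,y^t\rangle.
$$

Summing yields $\sum_tC_t\le\sum_t\langle h^t,y^t\rangle$. Let $x^*$ minimize $f$. By Lemma 5 and (8),

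$$
\sum_t\big[C_t+\tilde q(y^t,\omega_t)\big]\le\sum_tb_t\le\sum_tq(x^*,\omega_t)+(1+\gamma)(N+\lambda)\,c(x^*).
$$

Put $F_t=C_t+\mathsf E_\omega[\tilde q(y^t,\omega)]$. Because $\omega_t$ is independent of $y^t$,

$$
\sum_t\mathsf E[F_t]\le(1+\gamma)(N+\lambda)Z^*. \tag{9}
$$

*Rounding.* A heavy item has $\sum_aa\,y^t_{ia}>\sigma_t$, whereas $\sum_aa\,\sigma_t^2\le m^2\sigma_t^2$. Hence $C_t\ge(1-m^2\sigma_t)\,c^{\sigma_t}(y^t)$. When $\rho_t>0$, multiply (6) by $1-m^2\sigma_t$ and average over $\omega$ to get

$$
\rho_t\,\mathsf E[f(x^t)\mid y^t]\le\beta F_t. \tag{10}
$$

Let $K'=K+m^2$. Because $\sigma_t\le e^{-\eta t/4}$,

$$
\sum_t(1-\rho_t)\le1+\int_0^\infty\min\{1,K'e^{-\eta t/4}\}\,dt\le\frac5\eta\ln(3K')\le\gamma N.
$$

Also, $\lambda\le\gamma N$. Combining these bounds with (9) and (10) gives

$$
\mathsf E[f(\hat x)]\le\frac{(1+\gamma)^2}{1-\gamma}\,\beta Z^*\le(1+\epsilon)\beta Z^*.\qquad\square
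$$

### 6.3. Proof of Claim 2

For a row $u\in\mathbb R_{\ge0}^m$, let $P(u)$ be the distribution on $D$ that gives the set $\{a,\dots,m\}$ probability $\min\{1,\sum_{a'\ge a}u_{a'}\}$, for each $a\ge1$. Its mean is at most $\sum_aa\,u_a$.

Suppose that $\Pr[A_i=a]\le y_{ia}$ for all $i\in S$ and $a\ge1$. Then $P(y_i)$ stochastically dominates $A_i$, so the coordinates of $A$ can be raised to have these laws. For nonincreasing $\phi$, it follows that

$$
\bar\phi\big((P(y_i))_{i\in S}\big)\le\mathsf E[\phi(A_S)]. \tag{11}
$$

**Part (i).** Let $p_i=P(y_i/(1-km\sigma))$ for heavy $i$, and let $p_i$ be the point mass at zero for light $i$. Fix $\omega$, and let $A$ attain (5). For each term $j$, with probability at least $1-km\sigma$ all light items of $S_j$ have $A_i=0$. Conditioning on this event and applying (11) gives $(1-km\sigma)\bar\phi_j(p_{S_j})\le\mathsf E[\phi_j(A_{S_j})]$. Therefore,

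$$
V_\omega:=\sum_iv_i\,\mathrm{mean}(p_i)+\sum_{j\in\omega}\bar\phi_j(p_{S_j})\le\frac{c^\sigma(y)+\tilde q(y,\omega)}{1-km\sigma}.
$$

Apply Lemma 3 to the functions $x\mapsto c(x)+q(x,\omega)-\mathrm{gap}(\mathcal M)V_\omega$ on $X$, one for each $\omega\in\Omega$. A positive convex combination would be a finitely supported program with $Z^*>\mathrm{gap}(\mathcal M)\,\mathrm{LP}$, which is impossible. The resulting distribution on $X$ satisfies (6).

**Part (ii).** Let $p^\circ=P(\sigma,\dots,\sigma)$. Put $p_i=p^\circ$ for light $i$ and $p_i=P(y_i)$ for heavy $i$. Let $\mathcal P=\{p^\circ,p_1,\dots,p_n\}$, viewed as a set.

There is a random map $G:\mathcal P\to D$ such that

$$
\mathsf E[\phi(G(p^1),\dots,G(p^l))]\le\bar\phi(p^1,\dots,p^l)\qquad\text{for all }\phi\in\mathcal F\text{ and }p^1,\dots,p^l\in\mathcal P.
$$

Otherwise, Lemma 3 would give a finite combination, with one variable for each element of $\mathcal P$, whose minimum exceeds its relaxed value. That would contradict Theorem 4.

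Set $x_i=G(p_i)$. Taking $\phi(a)=a$ gives $\mathsf E[G(p)]\le\mathrm{mean}(p)$. Thus the heavy items have expected first-stage cost at most $c^\sigma(y)$, and $\Pr[G(p^\circ)\ne0]\le m^2\sigma$. Raising the light rows of $y$ to $\sigma$ preserves feasibility in (5), so (11) gives $\mathsf E[q(x,\omega)]\le\tilde q(y,\omega)$ for every $\omega$.

Now condition on $G(p^\circ)=0$. This one event sets every light item to zero. Because all costs are nonnegative, the conditional law satisfies (6) with $\beta=1$ and $K=m^2$. □

### 6.4. Proof of Claim 3

Take $D'$, $g$, $a_0$, and $a_1$ from Lemma 6, and identify $a_0,a_1$ with bits. For each nonempty Boolean relation $T$ of arity at most $K_0$, fix $\phi_T$. Scale it so that every $D'$-valued point outside $T$ exceeds the minimum by at least one. Write $\phi_{\rm eq}$ and $\phi_{\rm bit}$ for the functions defining Boolean equality and the unary relation $\{a_0,a_1\}$. Set $L_0=m+\max\phi_{\rm eq}$ and $W=2K_0L_0$.

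By the Gilbert–Varshamov bound, for large $n$ there is a linear code $\mathcal C\subseteq\mathbb F_2^n$ with distance at least $n/4$ and $|\mathcal C|\ge2^{n/6}$.

*The recourse functions.* For $S\subseteq\mathcal C$, consider the circuit on two $n$-bit strings $(u,e)$ that accepts in two cases:

- $u\in S$ and every entry of $e$ is $a_0$;
- every entry of $e$ is $a_1$.

Theorem 6 gives constraints $T_1,\dots,T_J$ on $(u,e)$ and auxiliary bits $r$. Define

$$
\begin{aligned}
\Phi_S(x)=\min_{u,e,r}\Big\{&\sum_i\phi_{\rm eq}(x_i,u_i)+\frac{1}{8(a_1-a_0)}\sum_ie_i\\
&+W\sum_i\big[\phi_{\rm bit}(u_i)+\phi_{\rm bit}(e_i)\big]+\frac{Wn}{J}\sum_{j=1}^J\phi_{T_j}(u,e,r)\Big\},
\end{aligned} \tag{12}
$$

where all variables range over $D$ and $\phi_{T_j}$ reads the variables of its constraint. Then $\Phi_S\in\mathcal F$, and changing one $x_i$ changes $\Phi_S$ by at most $L_0$. Also, $\Phi_S\le L_1n$ for a constant $L_1$ depending only on $\mathcal F$.

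Let $x\in(D')^n$. We show that the minimum in (12) is attained by an accepted input with a satisfying $r$. By Lemma 6, we may start from an optimal $D'$-valued triple. Suppose that $n_1$ entries of $(u,e)$ are not bits and that a fraction $\theta$ of the constraint tuples lie outside their relations.

Replace all non-bit entries of the triple by $a_0$. This spoils no satisfied constraint. By Theorem 6, at most $2K_0\theta n$ further changes to $(u,e)$ reach an accepted input, which we complete with a satisfying $r$. The first line of (12) rises by at most $L_0(n_1+2K_0\theta n)$. The second line falls by at least $W(n_1+\theta n)$, which is no smaller.

On satisfying assignments, the second line is constant, and the second accepting case adds exactly $n/8$ to the cost of $e$. Hence there is a number $B_S$ such that, with dist denoting Hamming distance,

$$
\begin{aligned}
\Phi_S(x)&\ge B_S+\min\{n/8,\ \mathrm{dist}(x,S)\}&&\text{for }x\in(D')^n,\\
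\Phi_S(s)&\le B_S+(n/8)\,\mathbf 1[s\notin S]&&\text{for }s\in\mathcal C.
\end{aligned} \tag{13}
$$

*The distributions.* Set every $v_i=1$. For $(\xi,\zeta)\in\mathbb F_2^n\times\mathbb F_2$, let $S=\{s'\in\mathcal C:\langle\xi,s'\rangle=\zeta\}$. The scenario labeled $(\xi,\zeta)$ has the single term

$$
\frac\lambda2\Big[\frac{\Phi_S(x)}{L_0}+\sum_i(m-x_i)\Big].
$$

A unit increase in $x_i$ changes the bracket by an amount in $[-2,0]$, so Properties 1–3 hold. Because $S$ is an affine subspace or empty, the second-stage problem has size polynomial in $n$.

Let $L_2=m+L_1/L_0$ and $\gamma=16L_0L_2\epsilon$. Assume that $\epsilon$ is small enough that $\gamma\le1/4$. For $s\in\mathcal C$, define $\pi_s$ as follows. With probability $1-2/\lambda$, the scenario is empty. Otherwise, $\xi$ is uniform, and $\zeta$ equals $\langle\xi,s\rangle$ with probability $1/2+\gamma$, independently of $\xi$. We let the algorithm see the labels, which can only help it. The objective is

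$$
f_s(x)=mn+\mathsf E[\Phi_S(x)]/L_0\le L_2n,
$$

where the expectation is conditional on a nonempty scenario.

*A good solution nearly identifies $s$.* The codeword $s$ lies outside $S$ with probability $1/2-\gamma$. Every other codeword does so with probability $1/2$. Any $x\in(D')^n$ is at distance less than $n/8$ from at most one codeword. If $s$ is not such a codeword, (13) gives

$$
f_s(x)-f_s(s)\ge\frac{\gamma n}{8L_0}=2\epsilon L_2n,
$$

so $x$ is not a $(1+\epsilon)$-approximate minimizer.

Now let $x\in D^n$ be a $(1+\epsilon)$-approximate minimizer. Because $g$ is improving, some realization of $g$ has $f_s(g(x))\le f_s(x)$. For this realization, $g(x)$ is at distance less than $n/8$ from $s$. Each $x$ is therefore correct for at most $L=(m+1)^{m+1}$ codewords.

Let $\pi^\circ$ be the distribution obtained with $\gamma=0$. Then $\mathrm{KL}(\pi_s\|\pi^\circ)\le8\gamma^2/\lambda$. By Lemma 4, success probability $7/8$ requires

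$$
\frac{8N\gamma^2}{\lambda}\ge\frac78\Big(\frac{n\ln2}{6}-\ln L\Big)-\ln2.
$$

For large $n$, this gives $N=\Omega(\lambda n/\epsilon^2)$. □

### 6.5. Proof of Claim 4

Call the given program the *base*. Let it have $n_0$ items, optimum $Z_0$, and relaxed value $\mathrm{LP}_0$. Regard terms of different scenarios as distinct, and let $w_j$ be the probability of the scenario containing term $j$. Set

$$
\Delta=\tfrac12(Z_0-\beta\,\mathrm{LP}_0)>0,\qquad U=m\sum_iv_i+\sum_jw_j\max\phi_j.
$$

Written in terms of the marginals and the joint laws of the terms, (4) has rational constraints. It therefore has a rational optimal solution. Let $R$ be a common denominator. We can then choose maps $\psi_i:[R]\to D$ and permutations $\tau_{ji}$ of $[R]$ such that, for uniform $r\in[R]$:

- $\psi_i(r)$ has the optimal marginal of item $i$;
- $(\psi_i(\tau_{ji}(r)))_{i\in S_j}$ has the optimal joint law of term $j$.

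Indeed, list the joint law as $R$ equally likely rows. Its $i$th column is then a rearrangement of $\psi_i$. Let $P_{ji}$ be the permutation matrix that moves coordinate $r$ to coordinate $\tau_{ji}(r)$. Fix a prime $Q$ with $\beta UR^2/Q\le\Delta$.

*The lifted model.* For an integer $d$, create an item $(i,M)$ of price $v_iQ^{-Rd}$ for each base item $i$ and each matrix $M\in\mathbb F_Q^{R\times d}$. A lifted scenario is labeled by a base scenario $\omega$ and a matrix $B_{ji}$ for each $j\in\omega$ and $i\in S_j$. Its cost is

$$
Q^{-Rd}\sum_{j\in\omega}\ \sum_M\ \phi_j\Big(\big(x_{i,\,P_{ji}M+B_{ji}}\big)_{i\in S_j}\Big). \tag{14}
$$

Each lifted item $(i,M)$ occurs in exactly one copy of each term containing $i$. Thus Properties 1–3 hold with the same $\lambda$.

Let $\mathcal S=\{s\in\mathbb F_Q^d:s_1=1\}$. Under $\pi_s$, draw $\omega$ from the base distribution, and draw the $B_{ji}$ independently and uniformly subject to $B_{ji}s=0$. Let $f_s$ be the resulting objective.

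*A hidden good solution.* Order $\mathbb F_Q$ arbitrarily. If $Ms$ has a unique smallest coordinate, in position $r$, set $x^s_{i,M}=\psi_i(r)$. Otherwise, set $x^s_{i,M}=m$.

For uniform $M$, a tie has probability at most $R^2/Q$. In its absence, $r$ is uniform. Moreover, $(P_{ji}M+B_{ji})s=P_{ji}Ms$ then has its smallest coordinate in position $\tau_{ji}(r)$. Each term therefore sees its optimal joint law, and

$$
f_s(x^s)\le\mathrm{LP}_0+UR^2/Q. \tag{15}
$$

*An arbitrary solution.* Fix $x$. Let $\mu_i$ be the law of $x_{i,M}$ for uniform $M$, and let $\mu_i^{s,u}$ be its law conditional on $Ms=u$. Let $\theta_i(s)$ be the total variation distance between $\mu_i^{s,u}$ and $\mu_i$, averaged over uniform $u\in\mathbb F_Q^R$.

Conditional on $Ms=u$, the arguments of $\phi_j$ in (14) are independent, with laws $\mu_i^{s,P_{ji}u}$. Replacing these laws by $\mu_i$ changes the overall expected cost by at most $U\sum_i\theta_i(s)$. After the replacement, the cost is that of a random base solution with independent coordinates of laws $\mu_i$. This is at least $Z_0$, so

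$$
f_s(x)\ge Z_0-U\sum_i\theta_i(s). \tag{16}
$$

By (15) and (16), $x$ can be a $\beta$-approximate minimizer for $\pi_s$ only if $\sum_i\theta_i(s)\ge\Delta/U$.

*Few secrets satisfy this condition.* Distinct $s,s'\in\mathcal S$ are linearly independent, so $Ms$ and $Ms'$ are independent. The spaces of mean-zero functions of $Ms$, for $s\in\mathcal S$, are therefore mutually orthogonal in $L^2$ of the uniform measure. The projection of $\mathbf 1[x_{i,M}=a]$ onto the space indexed by $s$ is

$$
F^s_{ia}(M)=\mu_i^{s,Ms}(a)-\mu_i(a).
$$

Bessel's inequality gives $\sum_s\|F^s_{ia}\|_2^2\le\mu_i(a)$. Cauchy–Schwarz gives $\theta_i(s)^2\le(m+1)\sum_a\|F^s_{ia}\|_2^2$. Consequently,

$$
\sum_{s\in\mathcal S}\Big(\sum_i\theta_i(s)\Big)^2\le n_0^2(m+1).
$$

Each $x$ is thus correct for at most $L=n_0^2(m+1)U^2/\Delta^2$ secrets. This number does not depend on $d$.

Let $\pi^\circ$ draw the matrices $B_{ji}$ without restriction. Let $\ell$ be the largest total arity of a base scenario. Then $\pi_s\le Q^{R\ell}\pi^\circ$. By Lemma 4, the average success probability is at most $LQ^{R\ell N-d+1}$. This is at most $LQ^{1-d/2}$ when $N\le d/(2R\ell)$.

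Given $n$, choose the largest $d$ with $n_0Q^{Rd}\le n$, and pad the model with unused items. Then $d=\Theta(\ln n)$, and the claim follows for small enough $\kappa$. □

## 7. Conclusion

Under free disposal and Lipschitz inflation, a recourse class attains the sample bound conjectured by Baveja et al. (2023) exactly when it has midpoints. Every other recourse class needs a number of samples linear in the dimension. For bounded-arity families, the best ratio available from a size-independent sample is the integrality gap of the basic linear program.

Several questions remain. Which ratios become attainable with polylogarithmically many samples, or with $o(n)$ samples, in a recourse class without midpoints? Is there a similar dichotomy for continuous first-stage variables, or for problems tied to a fixed network? Finally, our size-independent upper bounds use free disposal, and we do not know the optimal dependence on $\lambda$ without it.

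## Appendix. Remaining Proofs

**Proof of Lemma 1.** Let $x^\circ$ minimize $f$ over $Y$, and fix $x\in Y$ with $f(x)>(1+\epsilon)f(x^\circ)$. Put $\Xi=q(x,\omega)-q(x^\circ,\omega)$. Properties 2 and 3 give $-\lambda c(x)\le\Xi\le\lambda c(x^\circ)$, so $|\Xi|\le\lambda f(x)$. Nonnegativity gives $\mathsf E|\Xi|\le2f(x)$. Hence $\mathsf E[\Xi^2]\le2\lambda f(x)^2$.

For $x$ to be an empirical minimizer, the sample mean of $\Xi$ must fall below its expectation by at least $f(x)-f(x^\circ)\ge\epsilon f(x)/2$. By Bernstein's inequality, this has probability at most

$$
\exp\Big(-\frac{N\epsilon^2/4}{4\lambda+2\lambda\epsilon/3}\Big)\le\exp\Big(-\frac{N\epsilon^2}{20\lambda}\Big).
$$

A union bound over $Y$ completes the proof. □

**Proof of Lemma 2.** Use unit prices. Under $\pi_\pm$, the term $\lambda(m-x_1)$ appears with probability $(1\pm3\epsilon)/\lambda$, and otherwise the scenario is empty. Both optima are at most $m$. The excess cost of $x$ is at least $3\epsilon(m-x_1)$ under $\pi_+$ and at least $3\epsilon x_1$ under $\pi_-$. These sum to more than $2\epsilon m$, so no $x$ is correct for both.

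The chi-square bound gives $\mathrm{KL}(\pi_+\|\pi_-)\le144\epsilon^2/\lambda$. The Bretagnolle–Huber inequality (see Tsybakov 2009) then gives $2\delta\ge\frac12\exp(-144N\epsilon^2/\lambda)$. □

**Proof of Corollary 1.** The point $x=0$ is a $\lambda$-approximate minimizer. By Claim 1, the upper bound follows once we exhibit a $(k,k)$-rounding.

Draw $\theta$ uniformly from $(\sigma,1/k]$, and buy $i$ if $y_i\ge\theta$. No light item is bought. Given $\omega$, let $A$ attain (5), and let $r_i$ be the probability that an optimal recourse for $A$ buys $i$. Every set $e$ of the scenario has $\sum_{i\in e}(y_i+r_i)\ge1$, so it contains an item with $y_i+r_i\ge\theta$. Buying the items with $y_i<\theta\le y_i+r_i$ is therefore a feasible recourse. The density of $\theta$ is $k/(1-k\sigma)$, which gives (6).

For the lower bound, take $n_0$ items with first-stage price $1$ and second-stage price $\lambda$. A scenario colors the items independently and uniformly with $k$ colors. It contains every $k$-set with one item of each color, so a hitting set must contain an entire color class. Treat its recourse function as a single term.

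Buying a uniformly random color class buys each item with probability $1/k$, so $\mathrm{LP}\le n_0/k$. If an integral solution leaves $u$ items unbought, the smallest number of unbought items in a class has expectation at least $u/k-\sqrt{ku}$. Thus

$$
Z^*\ge\min\{1,\lambda/k\}\,n_0-\lambda\sqrt{kn_0}.
$$

For any $\beta<\min\{k,\lambda\}$, we get $Z^*>\beta\,\mathrm{LP}$ when $n_0$ is large. Apply Claim 4. Each base scenario has one term, so its copies in (14) occupy disjoint sets of items. Every lifted scenario is therefore again a $k$-hitting-set scenario with inflation factor $\lambda$. □

**Proof of Proposition 1.** On $\{0,1\}^n$, we can write $q(x,\omega)=q(0,\omega)+x^TM_\omega x$ with $M_\omega$ symmetric. By Property 3, row $i$ of $M_\omega$ has absolute sum at most $2\lambda v_i$. Let $V=\mathrm{diag}(v)$. The matrix $V^{-1/2}M_\omega V^{-1/2}$ is symmetric and similar to $V^{-1}M_\omega$, so its operator norm is at most $2\lambda$.

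By the matrix Hoeffding inequality (Tropp 2012), the sample mean of these matrices is within $\epsilon/3$ of its expectation in operator norm, with probability at least $1-\delta$, at the stated sample size. Because $\|V^{1/2}x\|_2^2=c(x)\le f(x)$, an empirical minimizer $\bar x$ satisfies $f(\bar x)-Z^*\le(\epsilon/3)(f(\bar x)+Z^*)$. Hence $f(\bar x)\le(1+\epsilon)Z^*$. □

## References

Baveja A, Chavan A, Nikiforov A, Srinivasan A, Xu P (2023) Improved sample-complexity bounds in stochastic optimization. *Oper. Res.*, doi:10.1287/opre.2018.0340.

Broder AZ (1997) On the resemblance and containment of documents. *Proc. Compression and Complexity of Sequences*, 21–29.

Buchbinder N, Naor J (2009) The design of competitive online algorithms via a primal-dual approach. *Found. Trends Theoret. Comput. Sci.* 3(2–3):93–263.

Byrka J, Srinivasan A (2018) Approximation algorithms for stochastic and risk-averse optimization. *SIAM J. Discrete Math.* 32(1):44–63.

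Carr R, Vempala S (2002) Randomized metarounding. *Random Structures Algorithms* 20(3):343–352.

Charikar M, Chekuri C, Pál M (2005) Sampling bounds for stochastic optimization. *Proc. APPROX-RANDOM*, 257–269.

Cheng H, Zheng Y, Molinaro M, Basu A (2026) Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239.

Dinur I (2007) The PCP theorem by gap amplification. *J. ACM* 54(3):12.

Feige U, Feldman M, Talgam-Cohen I (2016) Oblivious rounding and the integrality gap. *Proc. APPROX-RANDOM*.

Feldman V (2016) Generalization of ERM in stochastic convex optimization: The dimension strikes back. *Adv. Neural Inform. Processing Systems* 29.

Gupta A, Pál M, Ravi R, Sinha A (2004) Boosted sampling: Approximation algorithms for stochastic optimization. *Proc. STOC*, 417–426.

Hazan E, Kale S (2012) Online submodular minimization. *J. Machine Learning Res.* 13:2903–2922.

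Kleywegt AJ, Shapiro A, Homem-de-Mello T (2002) The sample average approximation method for stochastic discrete optimization. *SIAM J. Optim.* 12(2):479–502.

Kolmogorov V, Thapper J, Živný S (2015) The power of linear programming for general-valued CSPs. *SIAM J. Comput.* 44(1):1–36. arXiv:1311.4219.

Kumar A, Manokaran R, Tulsiani M, Vishnoi NK (2011) On LP-based approximability for strict CSPs. *Proc. SODA*.

Nemirovski A, Juditsky A, Lan G, Shapiro A (2009) Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19(4):1574–1609.

Raghavendra P (2008) Optimal algorithms and inapproximability results for every CSP? *Proc. STOC*, 245–254.

Shmoys DB, Swamy C (2006) An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *J. ACM* 53(6):978–1012.

Thapper J, Živný S (2016) The complexity of finite-valued CSPs. *J. ACM* 63(4):37. arXiv:1210.2987.

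Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12(4):389–434.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer, New York).

Yoshida Y (2011) Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. *Proc. STOC*, 665–674.
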